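\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{frontmatter}
\title{Caution, Reward and Repeatability:\\ The Minimax Trade-off in Optimization\\ with Noisy Black-Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An optimizer that runs physical experiments should find a good design, rarely violate the constraints, and propose the same experiments when it is run again. We determine, up to logarithmic factors, what these demands cost together when the objective and the constraints are Lipschitz black boxes in dimension $D\ge2$ and the measurements are noisy. With Gaussian noise, about $\eps^{-(D+2)}$ evaluations give accuracy $\eps$ either without violations or with a repeatable sequence of experiments. Having both takes $\eps^{-(3D+2)}$. Allowing violations lowers this cost with the square root of their number, down to $\eps^{-(5D/2+2)}$. The cost then drops abruptly to $\eps^{-(D+2)}$, once the allowance covers a blind grid search. With noise bounded by $\delta$, the best accuracy that is both safe and repeatable is of order $\delta^{1/(D+1)}$ instead of $\delta$, however many evaluations are made. The lower bounds hold for all randomized algorithms, and below the drop they are matched by an algorithm with a single risk parameter.
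\end{abstract}
\end{frontmatter}

\section{Introduction}

When a controller or a process is tuned by experiments, their number is only one concern. An experiment that violates a constraint may wear out the plant, so violations should be few. A tuning campaign may also have to be audited, or repeated on an identical machine, and it should then lead through the same experiments to the same design.

Sabug, Ruiz and Fagiano designed the SMGO-$\Delta$ algorithm \cite{smgo} around these demands. Its risk parameter balances caution against reward. Given Lipschitz bounds and a feasible start, its most cautious setting avoids violations \cite[Remark~2]{smgo}. It reproduces its whole sequence of sampling points, a property that its authors consider important in industry and neglected in the literature. That guarantee assumes exact measurements, although the method is also meant for noisy ones. We ask whether any algorithm can keep all three properties under noise, and at what cost.

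\subsection*{Previous work}

Safe optimizers such as SafeOpt \cite{sui} and LoSBO \cite{fiedler} grow a set of certified points from a feasible start. LoSBO, like SMGO-$\Delta$, uses Lipschitz bounds of Set Membership type \cite{milanese}. These methods do not address repeatability under noise.

Our notion of repeatability is the replicability of Impagliazzo et al.\ \cite{impagliazzo}: two runs share their random seed but not their noise. For bandits, identical action sequences were introduced in \cite{esfandiari} and studied further in \cite{komiyama,deb}. Bollini et al.\ \cite{bollini} add constraints on the expected cost of a randomized choice among finitely many arms. They show that replicability leaves the dependence of regret and violation on the horizon unchanged. Here, constraints apply to each sampled point of a continuous domain, and the exponent does change. A different notion, the distance between the final iterates of convex solvers, is studied in \cite{ahn}.

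The closest results concern many replicable decisions. Taking $m$ decisions at once multiplies the sample size of each by about $m$ \cite{karbasi,hopkins,banihashem}. Banihashem et al.\ \cite{banihashem} prove that the factor is $m^2$ when the problems are posed one after another. This is the mechanism behind our exponent at zero violations. In their model the order of the decisions is imposed. An optimizer can sample anywhere, interleave its decisions, and spend violations to skip ahead, and our lower bound has to cover all such strategies. We know of no earlier bounds on this trade-off.

\subsection*{Contributions of this work}

Let $L$ be the Lipschitz bound, $p$ the tolerated failure probability, $V$ the number of violations allowed, and $M=(L/\eps)^D$. The following statements hold up to logarithmic factors; see also Table~\ref{tab:rates}.

\begin{itemize}
\item For Gaussian noise of variance $\sigma^2$, put $\nu=\sigma^2/(p\eps)^2$. The optimal number of evaluations is
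\[
\frac{\nu M^3}{\sqrt{1+V/\nu}}\quad\text{for }V\lesssim\nu M,
\qquad\qquad \nu M\quad\text{for }V\gtrsim\nu M.
\]
It falls by a factor $M^{3/2}$ at the threshold (Theorem~\ref{thm:gauss}).
\item For bounded noise, the largest tolerable amplitude is $p\eps\sqrt{1+V}/M$ for $V\lesssim M$, and $p\eps$ for $V\gtrsim M$ (Theorem~\ref{thm:bounded}).
\item The lower bounds follow from one inequality (Lemma~\ref{lem:main}). It limits the success of a repeatable algorithm by the information held, at any one time, about decisions that are still pending.
\item The polynomial penalty disappears if only the final result must be repeated (Proposition~\ref{prop:result}). For monotone constraints the optimal cost without violations is $\nu M^{2-2/D}$, so a penalty remains for every $D\ge3$ (Theorem~\ref{thm:monotone}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
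\textbf{Repeated} & \textbf{Violations} & \textbf{Evaluations} & \textbf{Amplitude}\\
 & & (Gaussian noise) & (bounded noise)\\ \hline
Result only & none & $\eps^{-(D+2)}$ & $\eps$\\ \hline
History & unrestricted & $\eps^{-(D+2)}$ & $\eps$\\ \hline
History & just below threshold & $\eps^{-(5D/2+2)}$ & $\eps^{D/2+1}$\\ \hline
History & none & $\eps^{-(3D+2)}$ & $\eps^{D+1}$\\ \hline
History, monotone case & none & $\eps^{-2D}$ & $\eps^{(D+1)/2}$\\ \hline
\end{tabular}
\caption{Dependence on $\eps$, up to logarithms. The first row is shown to be achievable; the others are shown to be achievable and optimal.}
\label{tab:rates}
\end{table}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:analysis} proves its guarantees and the lower bounds. Section~\ref{sec:extensions} treats variants, and Section~\ref{sec:conclusions} concludes.

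\section{Problem Statement}
\label{sec:problem}

We minimize $f$ over $\cX=[0,1]^D$, $D\ge2$, subject to $g_s\ge0$ for $s=1,\dots,S$. Write $g=\min_s g_s$ and fix an accuracy $\eps>0$.

\begin{assumption}
The functions $f,g_1,\dots,g_S$ are $L$-Lipschitz in the Euclidean norm. The bound $L$ and a point $x_0$ with $g(x_0)\ge\eps$ are known.
\end{assumption}

Let $\cG_\eps$ be the connected component of $\{g\ge\eps\}$ that contains $x_0$. A point $\hat x$ is an \emph{$\eps$-solution} if
\[
g(\hat x)\ge0\qquad\text{and}\qquad f(\hat x)\le\min_{\cG_\eps}f+\eps .
\]

\begin{assumption}
An evaluation at $x$ returns $f(x),g_1(x),\dots,g_S(x)$ with additive errors of one of two kinds, whose level is known.
\begin{itemize}
\item[(G)] All errors are independent $\mathcal N(0,\sigma^2)$ variables.
\item[(B)] The errors are at most $\delta$ in absolute value. They are arbitrary measurable functions, fixed in advance, of the points sampled so far, including $x$.
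\end{itemize}
\end{assumption}

An algorithm draws a random seed and chooses each sampling point as a measurable function of the seed and the earlier measurements. Whatever it measures, it stops after at most $N$ evaluations and returns a point $\hat x$. Its \emph{history} is the sequence of sampling points, and its \emph{outcome} is the history together with $\hat x$. A \emph{violation} is an evaluation at a point where $g<0$.

For an integer $V\ge0$, the algorithm is \emph{$V$-admissible} if the following hold on every instance, and in model (B) for all error functions.
\begin{itemize}
\item[(i)] With probability at least $1-p$, it returns an $\eps$-solution and makes at most $V$ violations.
\item[(ii)] With probability at least $1-p$, two runs with the same seed have the same outcome. The runs have independent errors in (G), and any two error functions in (B).
\end{itemize}

\begin{problem}
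In model (G), find the least $N=N^*(V)$ for which a $V$-admissible algorithm exists. In model (B), find the supremum $\delta^*(V)$ of the amplitudes for which one exists with some finite $N$.
\end{problem}

Throughout, we use
\[
M=(L/\eps)^D,\qquad \nu=\frac{\sigma^2}{p^2\eps^2},\qquad \ell=\ln\frac{SM}{p}.
\]
The letters $c,C$ denote positive constants that depend only on $D$ and may change between occurrences. We assume that $M$ exceeds such a constant, that $\ell\le M^{1/4}$, that $\nu\ge1$ in (G), and that $0<p\le10^{-4}$. Numerical constants are not optimized.

\section{Repeatable Cautious Search: Algorithm}
\label{sec:algorithm}

The algorithm expands a certified set in rounds. Two runs can diverge in every round, so it pays to have few rounds. The violations are therefore spent at the start, on $k$ random probes from which the expansion proceeds in parallel. The integer $0\le k\le M$ is the risk parameter.

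\subsection{Grid and measurements}

Divide $\cX$ into closed cubes of side $1/\lceil8\sqrt D L/\eps\rceil$ and let $Y$ be the set of their centers, so that $M\le|Y|\le CM$. Each point of a cube is within $\eps/(16L)$ of its center. Two centers are \emph{neighbors} if their cubes touch, and they are then within $\eps/(8L)$ of each other. Let $y_0$ be the center of a cube containing $x_0$.

To \emph{measure a point to accuracy $\eta$} in (G), we average
\[
\big\lceil 2\sigma^2\eta^{-2}\ln\big(32(S+1)|Y|/p\big)\big\rceil
\]
evaluations. In (B) we make one evaluation and require $\delta\le\eta$. The estimates are denoted by $\hat f$ and $\hat g=\min_s\hat g_s$.

Each algorithm below makes at most $2|Y|$ measurements. In (G), their standardized errors can be drawn in advance, independently of the seed. By the Gaussian tail bound, all estimates of a run have their stated accuracy except with probability $p/8$. We condition on this event, which does not change the law of the seed.

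\subsection{Feasibility test}

Let $\varphi(z)=\frac\pi2\min\{1,(4z/\eps-2)_+\}$. Given estimates $\hat g$ on a finite set $Q$, consider the random subset that contains each $y\in Q$ independently with probability $\sin^2\varphi(\hat g(y))$. The \emph{test} draws this subset, the \emph{accepted} points, by correlated sampling \cite{holenstein}. This is a rule that turns a law $P$ on a finite set and a seed into a sample from $P$. With a common seed, the samples from $P$ and $P'$ differ with probability at most twice the total variation distance between $P$ and $P'$.

\subsection{Selection of the returned point}

Let $\lambda=(4/\eps)\ln(16|Y|/p)$, and draw independent exponential variables $E_y,E'_y$ of rate $\lambda$ for $y\in Y$. Given estimates $\hat f$ and $\hat b$ on $Y'\subseteq Y$, the \emph{selection} returns
\[
\arg\min\big\{\hat f(y)-E'_y:\ y\in Y',\ \hat b(y)+E_y\ge\eps/2\big\},
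\]
or $x_0$ if no point qualifies.

\subsection{Algorithm summary}

Put $\bar k=\max\{k,1\}$ and
\[
R=\Big\lceil\frac{|Y|\ln(8/p)}{\bar k}\Big\rceil,\qquad
\eta_0=\frac{p\eps}{64\pi\sqrt{\bar k}},\qquad
\eta_1=\frac{p\eps}{64\pi\sqrt{R|Y|}} .
\]
The probes, each test and the selection use independent parts of the seed.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Draw $k$ independent uniform points of $Y$. Measure the resulting set to accuracy $\eta_0$ and test it. Let $Q_1$ consist of $y_0$ and the accepted probes.
\item For $j=1,\dots,R$, measure $Q_j$ to accuracy $\eta_1$ and test it. Let $Q_{j+1}$ consist of the neighbors of accepted points that are not in $Q_1\cup\dots\cup Q_j$.
\item Apply the selection on $Q_1\cup\dots\cup Q_R$ to the estimates of step 2, with $\hat b=\hat g$.
\end{enumerate}

\section{Algorithm Analysis}
\label{sec:analysis}

\subsection{Guarantees}

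The first lemma gains a square root by sampling a whole batch jointly. This device goes back to Raz \cite{raz}, and is used for replicability in \cite{karbasi}.

\begin{lemma}
\label{lem:test}
The test rejects every point with $\hat g\le\eps/2$ and accepts every point with $\hat g\ge3\eps/4$. If two estimates are both within $\eta$ of $g$ on $Q$, the accepted sets differ with probability at most $8\pi\eta\sqrt{|Q|}/\eps$.
\end{lemma}

\begin{proof}
The first claim follows from the definition of $\varphi$. At a point $y$, the two values of $\varphi$ differ by some $d_y$ with $|d_y|\le4\pi\eta/\eps$. The Hellinger affinity of the two product laws is $\prod_y\cos d_y$. Their total variation distance is therefore at most $(1-\prod_y\cos^2d_y)^{1/2}\le(\sum_y d_y^2)^{1/2}$.
\end{proof}

The second lemma adapts the perturbed-leader argument of Kalai and Vempala \cite{kalai}. Given $b:Y'\to\mathbb R$, call $(\hat f,\hat b)$ \emph{$\eta$-accurate} if
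\begin{itemize}
\item $\hat b\le b+\eta$ everywhere;
\item $\hat b\ge b-\eta$ wherever $b\ge\eps/4+\eta$;
\item $|\hat f-f|\le\eta$ wherever $\hat b>-\infty$.
\end{itemize}

\begin{lemma}
\label{lem:select}
Let $\max b\ge\eps/2$ and $\eta\le p/(32\lambda)$. With probability at least $1-p/4$, all $\eta$-accurate estimates lead to the same point $y^\circ$, and
\[
b(y^\circ)\ge\eps/4,\qquad f(y^\circ)\le\min\{f(y):b(y)\ge\eps/2\}+\eps/4 .
\]
\end{lemma}

\begin{proof}
Call $y$ eligible if $b(y)+\eta+E_y\ge\eps/2$. Let $A_y$ be the event that $y$ is the unique minimizer of $f-E'$ among the eligible points. These events are disjoint and have total probability one. Let $A_y^+\subseteq A_y$ be the translate of $A_y$ obtained by adding $2\eta$ to both $E_y$ and $E'_y$. Then $\PP(A_y^+)=e^{-4\lambda\eta}\PP(A_y)$, so some $A^+_{y^\circ}$ occurs with probability at least $1-p/8$. Also, all the exponential variables are at most $\eps/4$ with probability at least $1-p/8$.

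On these two events $b(y^\circ)-\eta+E_{y^\circ}\ge\eps/2$. Hence $b(y^\circ)\ge\eps/4+\eta$, and $y^\circ$ qualifies under every accurate estimate. Any other qualifying point is eligible and loses to $y^\circ$ by more than $2\eta$ in $f-E'$. So $y^\circ$ is returned. Finally, every $y$ with $b(y)\ge\eps/2$ is eligible, which gives $f(y^\circ)\le f(y)+\eps/4$.
\end{proof}

\begin{lemma}
\label{lem:upper}
In (G), Algorithm 1 makes at most $C\ell^2\nu M^3/\bar k$ evaluations, and it is $V$-admissible for $V\ge C\ell\nu k^2$. In (B), it makes at most $CM$ evaluations, and it is $k$-admissible for $\delta\le c\,p\eps\sqrt{\bar k/\ell}\,/M$.
\end{lemma}

\begin{proof}
We have $R\le C\ell M/\bar k$ and $\eta_1\le\eta_0\le\eps/8$. Since $\ell\le M^{1/4}$, also $\eta_1\le p/(32\lambda)$. In (G), a probe takes at most $C\ell\nu\bar k$ evaluations, and a point of step 2 takes at most $C\ell\nu R|Y|$. In (B), the condition on $\delta$ ensures $\delta\le\eta_1$. The evaluation counts follow.

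\emph{Violations.} An accepted point has $g\ge3\eps/8$, so it and its neighbors are feasible. So is $y_0$. Thus only step 1 can cause violations.

\emph{Accuracy.} Let $Y^*$ be the set of centers of the cubes that meet $\cG_\eps$. It contains $y_0$ and is connected in the neighbor graph. On it $g\ge15\eps/16$, so its points are always accepted. Some $y^*\in Y^*$ has $f(y^*)\le\min_{\cG_\eps}f+\eps/16$.

The point $y^*$ is measured if $Q_1$ contains a point within $R-1$ steps of it in $Y^*$. If $y_0$ is not such a point, then $k\ge1$, and a shortest path from $y^*$ to $y_0$ supplies $R$ such points. The probes miss them all with probability at most $e^{-kR/|Y|}\le p/8$. Lemma~\ref{lem:select} with $b=g$ now gives (i), with total failure probability at most $p/8+p/8+p/4$.

\emph{Repeatability.} By Lemma~\ref{lem:test}, the runs diverge in step 1 with probability at most $p/8$. The sets $Q_j$ are disjoint, so they first diverge in step 2 with probability at most
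\[
\frac{8\pi\eta_1}{\eps}\,\EE\sum_{j\le R}\sqrt{|Q_j|}\le\frac{8\pi\eta_1}{\eps}\sqrt{R|Y|}=\frac p8 .
\]
The selection adds $p/4$, and inaccurate measurements in either run add $p/4$.
\end{proof}

\subsection{Lower bounds for arbitrary algorithms}
\label{sec:lower}

Fix a $V$-admissible algorithm. The hard instances have a narrow feasible corridor that winds through the whole cube, with an unknown offset at each step. The algorithm has to visit most of the corridor, so its history reveals most of the offsets. We show that it can work on only a few offsets at a time, and that this makes repeatability expensive.

Let $w=\eps/L$, $K=\lfloor1/(320w)\rfloor$ and $a=1/K\in[320w,640w]$. Partition $\cX$ into cubic cells $\cC_0,\dots,\cC_m$ of side $a$, ordered so that consecutive cells share a facet. Then $cM\le m\le M$. Let $o_i$ be the center of $\cC_i$, and let $e_1,\dots,e_D$ be the coordinate vectors. For $\theta\in[0,1]^m$, with $\theta_0=0$, put
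\[
u=\tfrac a8(e_1+e_2),\qquad v_i=o_i+\theta_i u,\qquad
g_\theta(x)=\max\{\eps-L\operatorname{dist}(x,\Gamma_\theta),\,-\eps\},
\]
where $\Gamma_\theta$ is the polygonal path $v_0v_1\cdots v_m$. Take $x_0=o_0$, $g_1=g_\theta$, and $g_s\equiv L$ for $s>1$. Then $\cG_\eps=\Gamma_\theta$.

\begin{lemma}
\label{lem:corridor}
Let $x\in\cC_i$ and $\Lambda=120$.
\begin{itemize}
\item[(a)] The value $g_\theta(x)$ depends only on the $\theta_j$ with $|j-i|\le1$. It is $\Lambda\eps$-Lipschitz in $\theta$ for the maximum norm.
\item[(b)] If $i\ge1$ and the other coordinates are fixed, the set $\{\theta_i:g_\theta(x)\ge0\}$ has measure at most $1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
A segment of $\Gamma_\theta$ not incident to $v_i$ is at distance at least $a/2-a/8>2w$ from $\cC_i$. Also $L\|u\|\le\Lambda\eps$. This proves (a).

For (b), $x$ is feasible only if it is within $w$ of a segment $v_iv_j$ with $j=i\pm1$. The points of this segment are $o_i+tae+\vartheta u$, where $e$ is a signed coordinate vector, $t\in[0,1]$ and $\vartheta=(1-t)\theta_i+t\theta_j$. Suppose $x$ is within $w$ of such a point for each of two values $\theta_i,\theta_i'$, with parameters $(t,\vartheta)$ and $(t',\vartheta')$.

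One of $e_1,e_2$ is orthogonal to $e$, and that coordinate gives $|\vartheta-\vartheta'|\le16w/a$. The coordinate along $e$ then gives $|t-t'|\le4w/a$. Since $x\in\cC_i$, we have $ta\le a/2+a/8+w\le3a/4$. The identity
\[
\vartheta-\vartheta'=(1-t)(\theta_i-\theta_i')+(t-t')(\theta_j-\theta_i')
\]
yields $|\theta_i-\theta_i'|\le80w/a\le1/4$. There are at most two segments.
\end{proof}

In model (B) we use the following noise. Each run draws its own $\zeta\sim\mathcal N(0,\sigma_0^2\,\mathrm{Id}_m)$, where
\begin{equation}
\label{eq:sigma0}
\sigma_0=\frac{\delta}{\Lambda\eps\sqrt{2\ln(2m/p)}} .
\end{equation}
It is shown $g_{\theta+\zeta}$ in place of $g_\theta$, with the coordinates of $\theta+\zeta$ clipped to $[0,1]$. All other values are exact. By Lemma~\ref{lem:corridor}(a), these errors are bounded by $\delta$ except with probability $p$. So in both models, (i) fails with probability at most $2p$ and (ii) with probability at most $3p$.

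For $j\ge1$, let $O_j\subset\cC_j$ be the ball of radius $2w$ around $v_j$, and let
\[
f_j(x)=-(2\eps-L\|x-v_j\|)_+ .
\]
Every $\eps$-solution for the objective $f_j$ lies in $O_j$. The next lemma shows that most of these balls must be sampled. Its Gaussian case uses the interpolation argument of \cite{impagliazzo}.

\begin{lemma}
\label{lem:cover}
Let $f=0$ and fix $\theta$. In (G), for every integer $n\ge0$, at least $3m/4$ of the balls $O_j$ receive more than $n$ evaluations, except with probability
\[
4/m+32p+24\sqrt{n/\nu}.
\]
In (B) the same holds for $n=0$, without the last term.
\end{lemma}

\begin{proof}
Let $A_j$ be the set of outcomes with at most $n$ evaluations in $O_j$ and with $\hat x\notin O_j$. The point $\hat x$ lies in at most one ball. By Markov's inequality, it suffices to show $\PP(A_j)\le8p+6\sqrt{n/\nu}$. In (B), $A_j$ has the same probability under $f=0$ as under $f_j$, and this is at most $2p$.

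In (G), call a seed exceptional if some single outcome in $A_j$ has conditional probability at least $3/4$. Given any other seed, let $\chi$ be the probability that two runs disagree. Some outcome has probability at least $1-\chi$, and if $\chi\le1/4$ it lies outside $A_j$. So $A_j$ has conditional probability at most $4\chi$. Hence $\PP(A_j)\le4p+\PP(\text{exceptional})$.

For an exceptional seed, let $F(t)$ be the conditional probability of that outcome under the objective $tf_j$, $t\in[0,1]$. Along its history, only $n$ or fewer Gaussian means depend on $t$. So $F$ is $(\eps\sqrt n/\sigma)$-Lipschitz, and $F(0)\ge3/4$. By (i), exceptional seeds with $F(1)>1/4$ have probability at most $4p$. For the remaining ones $n\ge1$, and $F\in[1/4,3/4]$ on a set of length at least $\sigma/(2\eps\sqrt n)$. On that set two runs disagree with probability at least $2F(1-F)\ge3/8$. Integrating (ii) over $t$ shows that these seeds have probability at most $\frac{16}3p\eps\sqrt n/\sigma\le6\sqrt{n/\nu}$.
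\end{proof}

\paragraph{Fixing the seed}
For the rest of this subsection, let $f=0$. Assume $V\le c\nu m$ in (G) and $V\le cm$ in (B), with $c$ small. Put
\[
r_0=\lfloor64V/m\rfloor+1,
\]
which equals $1$ in (B). Pad all histories to length $N$ with copies of $x_0$. Call a history \emph{regular} for $\theta$ if it has at most $V$ violations and at least $3m/4$ of the balls $O_j$ contain $r_0$ or more of its points. By Lemma~\ref{lem:cover}, a run is irregular with probability at most $1/240$.

Take $\theta$ uniform on $[0,1]^m$. By Markov's inequality, some seed has average probability of irregularity at most $1/80$ and satisfies
\begin{equation}
\label{eq:chi}
\int\chi(\theta)\,d\theta\le9p,
\end{equation}
where $\chi(\theta)$ is the probability that two runs with this seed have different histories. Fix this seed. Call $\theta$ \emph{good} if some regular history has probability at least $3/4$. The other values of $\theta$ have measure at most $36p+\frac43\cdot\frac1{80}\le\frac1{20}$.

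For a finite sequence $h$ of points, let $q_h(\theta)$ be the probability that the history begins with $h$. Let $n_i(h)$ count the points of $h$ in the cells $\cC_j$ with $|j-i|\le1$. Define
\[
\iota(n)=\frac{\Lambda^2n}{p^2\nu}\quad\text{in (G)},\qquad\qquad
\iota(n)=\frac{\min\{n,1\}}{\sigma_0^2}\quad\text{in (B)}.
\]
Then $\iota(n_i(h))$ bounds the information about $\theta_i$ that is obtained by sampling $h$. The precise statement is a Gaussian form of the level-1 inequality \cite{odonnell}.

\begin{lemma}
\label{lem:level}
Let $A$ be an event determined by the measurements at a fixed sequence $h$, and let $\mu(\theta)$ be its probability. Then $\mu$ is Lipschitz, and for almost every $\theta$ and all $U\subseteq\{1,\dots,m\}$,
\[
\sum_{i\in U}|\partial_i\mu|\le\mu\sqrt{2\ln(1/\mu)\sum_{i\in U}\iota(n_i(h))},
\]
where the right side is $0$ if $\mu=0$.
\end{lemma}

\begin{proof}
In (G), $\mu$ is a smooth function, with bounded gradient, of the values $g_\theta(x^{(t)})$ at the points of $h$. These values are Lipschitz in $\theta$, hence differentiable almost everywhere. In (B), $\mu$ is a Gaussian convolution and depends only on the $\theta_i$ with $n_i(h)\ge1$.

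Let $\alpha_i=\operatorname{sign}\partial_i\mu$ for $i\in U$, and $\alpha_i=0$ otherwise. Differentiating the Gaussian density in the direction $\alpha$ gives $\sum_{i\in U}|\partial_i\mu|=\EE[\mathbf 1_AZ]$, where
\[
Z=\sigma^{-2}\sum_t\xi_t\,\partial_\alpha g_\theta(x^{(t)})\quad\text{in (G)},\qquad
Z=\sigma_0^{-2}\sum_i\alpha_i\zeta_i\quad\text{in (B)}.
\]
Here $\xi_t$ is the error on $g_1$ at time $t$. By Lemma~\ref{lem:corridor}(a), $Z$ is a centered Gaussian variable with variance at most $I=\sum_{i\in U}\iota(n_i(h))$. For $\mu>0$ and $z>0$, Jensen's inequality gives $\exp(z\,\EE[Z\mid A])\le e^{z^2I/2}/\mu$. Optimizing over $z$ yields $\EE[Z\mid A]\le\sqrt{2I\ln(1/\mu)}$.
\end{proof}

The sequences $h$ with $q_h(\theta)>1/2$ are the prefixes of a single sequence $H=H(\theta)$. Write $H_t$ for its prefix of length $t$.

A \emph{marking rule} assigns to each $i\in\{1,\dots,m\}$ a set $\cH_i$ of nonempty sequences, none of which is a proper prefix of another. These sets do not depend on $\theta$. Let $J(\theta)$ be the set of indices $i$ for which $H(\theta)$ has a prefix $h_i\in\cH_i$. Such an index is \emph{marked} at time $|h_i|$, and is \emph{pending} at all times $t\le|h_i|$. The rule has \emph{load at most $I$} if, for all $\theta$ and $t$,
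\[
\sum_{i\text{ pending at }t}\iota\big(n_i(H_{t-1})\big)\le I .
\]
A \emph{score} for $h\in\cH_i$ is a measurable function $\kappa_{i,h}:[0,1]^m\to[0,1]$ with $\int_0^1\kappa_{i,h}\,d\theta_i\le1/2$ for all values of the other coordinates. One may think of $h_i$ as a guess of $\theta_i$. A blind guess scores at most $1/2$ on average, and the next lemma bounds the total advantage over blind guessing.

\begin{lemma}
\label{lem:main}
For every marking rule of load at most $I$, and all scores,
\[
\int\sum_{i\in J(\theta)}\big(2q_{h_i}(\theta)-1\big)\big(\kappa_{i,h_i}(\theta)-\tfrac12\big)\,d\theta\le8p\sqrt{\ell I}.
\]
\end{lemma}

\begin{proof}
For sequences $h$ of a given length, the sets $\{q_h>1/2\}$ are relatively open and disjoint. So only countably many sequences occur, and we may discard one null set of $\theta$ for all the derivatives below.

We first integrate by parts, as in the fingerprinting lemma \cite{bun}. For $h\in\cH_i$, let $\Phi$ be the primitive in $\theta_i$ of $\kappa_{i,h}-\int_0^1\kappa_{i,h}\,d\theta_i$ that vanishes at $\theta_i=0$. It also vanishes at $\theta_i=1$, and $|\Phi|\le\theta_i(1-\theta_i)\le1/4$. Hence
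\[
\int(2q_h-1)_+\big(\kappa_{i,h}-\tfrac12\big)\,d\theta
\le\int(2q_h-1)_+\,\partial_i\Phi\,d\theta
\le\frac12\int_{\{q_h>1/2\}}|\partial_iq_h|\,d\theta .
\]
Summing over $i$ and $h\in\cH_i$ bounds the left side of the lemma by
\begin{equation}
\label{eq:parts}
\frac12\int\sum_{i\in J(\theta)}|\partial_iq_{h_i}(\theta)|\,d\theta .
\end{equation}
Here and below, the sequences are held fixed when differentiating.

Now fix $\theta$. Let $t_1<\dots<t_W$ be the distinct marking times, so that $W\le m$, and put $t_0=0$. Let $U_j$ be the set of indices pending at $t_j$, and let
\[
\mu_j=q_{H_{t_{j-1}}}-q_{H_{t_j}} .
\]
This is the probability that a run first leaves $H$ during $(t_{j-1},t_j]$. That event is determined by the measurements at $H_{t_j-1}$. Since $q_{h_i}=1-\sum_{j:\,i\in U_j}\mu_j$, Lemma~\ref{lem:level} and the load bound give
\[
\sum_{i\in J(\theta)}|\partial_iq_{h_i}|
\le\sum_j\sum_{i\in U_j}|\partial_i\mu_j|
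\le\sqrt{2I}\sum_j\mu_j\sqrt{\ln(1/\mu_j)} .
\]
The function $\mu\sqrt{\ln(1/\mu)}$ increases on $[0,p/m]$, so it is at most $(\mu+p/m)\sqrt\ell$ on $[0,1]$.

Moreover, $\sum_j\mu_j\le1-q_H\le\chi(\theta)$. Indeed, the probability $1-\chi(\theta)$ that two runs agree is at most the largest probability of a full history. This largest probability equals $q_H$ if $|H|=N$, and is at most $1/2<q_H$ otherwise.

By \eqref{eq:chi}, the quantity \eqref{eq:parts} is therefore at most $\frac12\sqrt{2\ell I}\,(9p+p)\le8p\sqrt{\ell I}$.
\end{proof}

We apply this lemma twice. The first application limits the number of places at which the algorithm can enter the corridor. The second shows that having few such places is expensive.

\begin{lemma}
\label{lem:key}
Let $1\le k\le m/2$ be an integer and let $r_1=\lfloor32V/k\rfloor+1$. There is an absolute constant $c_1>0$ such that
\begin{equation}
\label{eq:key}
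p^2\ell\left(\frac{\iota(3r_1-3)}{k}+\frac{k\,\iota(12N/m)}{m^2}\right)\ge c_1 .
\end{equation}
\end{lemma}

\begin{proof}
Consider a rule of load at most $I$ that marks at most $k'$ indices, and marks $i$ only at the moment when $\cC_i$ receives its $r$-th point. Let $\kappa_{i,h}(\theta)$ be the fraction of these $r$ points that are feasible. This is a score by Lemma~\ref{lem:corridor}(b).

For good $\theta$, the sequence $H$ is a regular history and all the weights $2q_{h_i}-1$ lie in $[1/2,1]$. The integrand in Lemma~\ref{lem:main} is then at least $|J(\theta)|/4-V/r$. For other $\theta$ it is at least $-k'/2$. It follows that
\begin{equation}
\label{eq:measure}
\operatorname{vol}\{\theta\text{ good}:|J(\theta)|=k'\}\le\frac1{10}+\frac{4V}{rk'}+\frac{32p\sqrt{\ell I}}{k'} .
\end{equation}

Call a cell \emph{full} once it has received $r_1$ points. A \emph{jump} occurs when a cell $\cC_i$, $i\ge1$, becomes full while neither $\cC_{i-1}$ nor $\cC_{i+1}$ is full.

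\emph{First rule.} Mark the first $k$ jumps. Before a jump at $i$ we have $n_i\le3r_1-3$. So the load is at most
\[
I_1=k\,\iota(3r_1-3).
\]
Here $r=r_1$ and $k'=k$. Thus \eqref{eq:measure} bounds the volume of the good $\theta$ for which $H$ has at least $k$ jumps.

\emph{Second rule.} Mark $i$ when $\cC_i$ receives its $r_0$-th point, provided that at this moment
\begin{itemize}
\item fewer than $k$ jumps have occurred;
\item $n_i\le12N/m$;
\item fewer than $\lceil m/2\rceil$ indices have been marked.
\end{itemize}
Let $\theta$ be good and let $H$ have fewer than $k$ jumps. At least $3m/4$ cells with $i\ge1$ receive $r_0$ points. Since $\sum_in_i\le3N$, at most $m/4$ indices ever have $n_i>12N/m$. So exactly $\lceil m/2\rceil$ indices are marked. Thus \eqref{eq:measure}, with $r=r_0$ and $k'=\lceil m/2\rceil$, bounds the volume of these $\theta$.

To bound the load of this rule, suppose some index is pending at time $t$, and look at $H_{t-1}$. It contains fewer than $k$ jumps. In each maximal block of consecutive full cells, the cell that filled first is either $\cC_0$ or the site of a jump. So there are at most $k$ blocks. A pending cell is not full, because $r_0\le r_1$. Hence at most $2k$ pending cells are next to a full cell in the ordering, and each of them has $n_i\le12N/m$. The other pending cells have $n_i\le3r_1-3$. The load is therefore at most
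\[
I_2=2k\,\iota(12N/m)+m\,\iota(3r_1-3).
\]

For both rules $4V/(rk')\le1/8$. Adding the two instances of \eqref{eq:measure} gives
\[
\frac{19}{20}\le\frac15+\frac14+32p\sqrt\ell\left(\frac{\sqrt{I_1}}k+\frac{2\sqrt{I_2}}m\right).
\]
Rearranging, squaring and using $k\le m$ proves \eqref{eq:key}.
\end{proof}

\subsection{The optimal trade-off}

The main results now follow.

\begin{theorem}
\label{thm:gauss}
In model (G), if $0\le V\le c\nu M$, then
\[
c\,\ell^{-3/2}\,\frac{\nu M^3}{\sqrt{1+V/\nu}}\ \le\ N^*(V)\ \le\ C\,\ell^{5/2}\,\frac{\nu M^3}{\sqrt{1+V/\nu}} .
\]
If $V\ge C\ell^3\nu M$, then $c\nu M\le N^*(V)\le C\ell^3\nu M$.
\end{theorem}

\begin{proof}
The first upper bound is Lemma~\ref{lem:upper} with $k=\lfloor\sqrt{V/(C\ell\nu)}\rfloor$.

For the first lower bound, substitute $\iota$ in \eqref{eq:key} and use $r_1-1\le32V/k$:
\[
\frac{96\Lambda^2\ell V}{\nu k^2}+\frac{12\Lambda^2\ell kN}{\nu m^3}\ge c_1 .
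\]
Choose $k=1+\lfloor C_1\sqrt{\ell V/\nu}\rfloor$, with $C_1$ so large that the first term is at most $c_1/2$. This is allowed, since $k\le CM^{5/8}\le m/2$. Then $N\ge c\nu m^3/(\ell k)$, which gives the claim.

For large $V$, use blind grid search: measure all of $Y$ to accuracy $p/(32\lambda)$ and apply the selection with $\hat b=\hat g$. This takes at most $C\ell^3\nu M$ evaluations, and it is admissible by Lemma~\ref{lem:select}. Finally, Lemma~\ref{lem:cover} holds for every $V$, and with $n=\lfloor\nu/10^4\rfloor$ it gives $N\ge c\nu M$.
\end{proof}

\begin{theorem}
\label{thm:bounded}
In model (B), if $0\le V\le cM$, then
\[
c\,\ell^{-1/2}\,\frac{p\eps\sqrt{1+V}}{M}\ \le\ \delta^*(V)\ \le\ C\,\ell\,\frac{p\eps\sqrt{1+V}}{M}.
\]
If $V\ge CM$, then $c\,p\eps/\ell\le\delta^*(V)\le3p\eps$.
\end{theorem}

\begin{proof}
The lower bounds on $\delta^*$ come from Lemma~\ref{lem:upper} with $k=V$, and from blind grid search.

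For $V\le cM$, take $k=32V+1$ in Lemma~\ref{lem:key}. Then $r_1=1$, and \eqref{eq:key} gives $p^2\ell k\ge c_1\sigma_0^2m^2$. Substituting \eqref{eq:sigma0} proves the first upper bound.

For the last bound, let $n=\lceil2\eps/\delta\rceil$ and consider the objectives $(1-j/n)f_1+(j/n)f_2$ for $j=0,\dots,n$. Consecutive ones differ by at most $\delta$, so an exact run on one is a valid noisy run on the next. By (ii), exact runs on $f_1$ and $f_2$ with the same seed differ with probability at most $np$. By (i), they differ with probability at least $1-2p$. Hence $1-3p\le2p\eps/\delta$.
\end{proof}

For $V=0$, Theorem~\ref{thm:bounded} says that the best attainable accuracy is $(\delta L^D/p)^{1/(D+1)}$, up to logarithms.

\begin{remark}
In the hard instances $\{g\ge\eps\}$ is connected. The impossibility results therefore also hold if the benchmark is the minimum over all of $\{g\ge\eps\}$. They hold a fortiori if $L$ is unknown, as in \cite{smgo}. Algorithm 1, in turn, can reach disjoint feasible regions. For $k\ge1$, the accuracy argument of Lemma~\ref{lem:upper} applies to any fixed component of $\{g\ge\eps\}$ that meets at least $R$ cubes of the grid, because at least $R$ of their centers lie within $R-1$ steps of the best one.
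\end{remark}

\section{Extensions and Implementation Aspects}
\label{sec:extensions}

\subsection{On repeating only the result}

\begin{proposition}
\label{prop:result}
Suppose (ii) is required only of $\hat x$. Then $V=0$ can be achieved with $N\le C\ell^3\nu M$ in (G), and for all $\delta\le c\,p\eps/\ell$ in (B).
\end{proposition}

\begin{proof}
Use the accuracy $\eta=p/(32\lambda)\le\eps/8$. Measure $y_0$. Whenever a measured point has $\hat g\ge\eps/4$, measure its unmeasured neighbors. All these points are feasible.

Let $b(y)$ be the maximum, over grid paths from $y_0$ to $y$, of the minimum of $g$ along the path. Define $\hat b$ in the same way from $\hat g$ and paths of measured points, with $\hat b=-\infty$ at unmeasured points. Then $\hat b\le b+\eta$. If $b(y)\ge\eps/4+\eta$, the whole optimal path is measured, so $\hat b(y)\ge b(y)-\eta$. The estimates are thus $\eta$-accurate. Since $b\le g$ and $b(y^*)\ge15\eps/16$, the claim follows from Lemma~\ref{lem:select} with $Y'=Y$.
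\end{proof}

\subsection{On monotone constraints}

A penalty remains when the feasible set has a simple shape. Call an instance \emph{monotone} if $g\ge\eps$ on the face $x_D=0$, and $g(x+te_D)\le g(x)-Lt/2$ for all $t\ge0$ with $x,x+te_D\in\cX$. The last variable then acts like a gain that steadily uses up the safety margin. Put $M_\partial=M^{1-1/D}$.

\begin{theorem}
\label{thm:monotone}
On monotone instances,
\[
c\,\ell^{-1}\nu M_\partial^2\le N^*(V)\le C\ell^4\nu M_\partial^2\qquad\text{for }V\le c\nu M_\partial,
\]
\[
c\,\ell^{-1}p\eps M_\partial^{-1/2}\le\delta^*(V)\le C\ell\,p\eps M_\partial^{-1/2}\qquad\text{for }V\le cM_\partial .
\]
\end{theorem}

\begin{proof}
\emph{Algorithm.} The grid $Y$ lies on at most $CM_\partial$ vertical lines. Keep a current point on each line, starting at $x_D=0$. Let $\tau$ decrease through the values $2^j\eps$, from the least such value above $L$ down to $\eps$. For each $\tau$, repeat the following round nine times. Measure the current points to accuracy $\eta=c\,p\eps/(\ell\sqrt{M_\partial})$, and test them with $\tau$ in place of $\eps$. Raise each accepted point by $\tau/(4L)$, stopping at $x_D=1$.

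An accepted point has $g\ge3\tau/8$, so it stays feasible when raised. After the nine rounds, each current point is at the top or has $g<7\tau/8$. Indeed, a rejection implies this inequality, and raising only decreases $g$. Nine raises reach the top for the first value of $\tau$. For later values, they reach the top or lower $g$ from below $14\tau/8$ by at least $9\tau/8$.

At the end, $y^*$ therefore lies at or below the current point of its line. All grid points at or below the current points are feasible. Measure them to accuracy $p/(32\lambda)$ and apply the selection. There are at most $C\ln M$ tests, so by Lemma~\ref{lem:test} they diverge with probability at most $C\ell\eta\sqrt{M_\partial}/\eps\le p/8$. With Lemma~\ref{lem:select}, the algorithm is $0$-admissible. In (G) it makes at most $C\ell^4\nu M_\partial^2+C\ell^3\nu M$ evaluations, and $M\le M_\partial^2$. In (B) it works for $\delta\le\eta$.

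\emph{Converse.} Let $\cC_1,\dots,\cC_m$ now be the vertical columns over the $m=K^{D-1}$ cubes of side $a$ in $[0,1]^{D-1}$, with centers $o_i$. Write $x=(x',x_D)$, let $x_0=0$ and $z_i=1/2+a\theta_i/4$, and put
\[
g_\theta(x)=\frac L2\Big(\frac12+\sum_i\big(a\theta_i/4-\|x'-o_i\|\big)_+-x_D\Big),
\qquad v_i=(o_i,\,z_i-2w).
\]
These instances are monotone, $v_i\in\cG_\eps$, and Lemma~\ref{lem:corridor}(a) holds. Lemmas~\ref{lem:cover}--\ref{lem:main} and the choice of the seed did not use part (b), so they apply unchanged.

Mark every index at time $N$. The load is at most $I=3\Lambda^2N/(p^2\nu)$ in (G), and at most $I=m/\sigma_0^2$ in (B). Let $\kappa_{i,h}=1$ if the $r_0$-th highest point of $h$ in $\cC_i$ exists and has height in $[z_i-4w,z_i]$, and let $\kappa_{i,h}=0$ otherwise. This is a score, since $16w/a\le1/2$.

If $\kappa_{i,h}=0$, then either $O_i$ has fewer than $r_0$ points or $\cC_i$ has at least $r_0$ violations. For a regular history this concerns at most $m/4+m/64$ indices. So the integrand of Lemma~\ref{lem:main} is at least $m/10$ for good $\theta$, and it is always at least $-m/2$. Hence $m/15\le8p\sqrt{\ell I}$, which gives both remaining bounds.
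\end{proof}

\subsection{On the computational complexity}

A direct implementation of correlated sampling takes time exponential in the batch size, so for $k\ge1$ we claim efficiency only in evaluations. For $k=0$ this step can be avoided. Draw a uniform variable on $[0,1]$ for each $y\in Y$, and accept $y$ if it is below $\sin^2\varphi(\hat g(y))$. Two runs then diverge in step 2 with probability at most $4\pi\eta_1|Y|/\eps\le p/16$. The safe algorithm therefore keeps its guarantees, and needs only $CS$ elementary operations per evaluation on average.

\section{Conclusions}
\label{sec:conclusions}

Under noise, caution and a repeatable history each leave the exponent of Lipschitz optimization unchanged. Together they replace $D$ by $3D$ in the number of evaluations, and under bounded noise they limit the attainable accuracy to order $\delta^{1/(D+1)}$. Theorems~\ref{thm:gauss} and~\ref{thm:bounded} give the optimal performance for every violation budget, apart from logarithmic factors and a window of polylogarithmic relative width around the threshold.

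The results are worst-case, for fixed dimension, and concern histories that coincide exactly. We leave open the corresponding trade-off when two histories need only stay close, and whether the intermediate budgets can be used optimally in polynomial time.

\begin{thebibliography}{99}
\bibitem{smgo} L.~Sabug Jr., F.~Ruiz, L.~Fagiano, SMGO-$\Delta$: Balancing caution and reward in global optimization with black-box constraints, arXiv:2202.11445, 2022.
\bibitem{sui} Y.~Sui, A.~Gotovos, J.~Burdick, A.~Krause, Safe exploration for optimization with Gaussian processes, ICML, 2015.
\bibitem{fiedler} C.~Fiedler, J.~Menn, L.~Kreisk\"other, S.~Trimpe, On safety in safe Bayesian optimization, arXiv:2403.12948, 2024.
\bibitem{milanese} M.~Milanese, C.~Novara, Set Membership identification of nonlinear systems, Automatica 40, 2004.
\bibitem{impagliazzo} R.~Impagliazzo, R.~Lei, T.~Pitassi, J.~Sorrell, Reproducibility in learning, STOC, 2022.
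\bibitem{esfandiari} H.~Esfandiari, A.~Kalavasis, A.~Karbasi, A.~Krause, V.~Mirrokni, G.~Velegkas, Replicable bandits, ICLR, 2023.
\bibitem{komiyama} J.~Komiyama, S.~Ito, Y.~Yoshida, S.~Koshino, Replicability is asymptotically free in multi-armed bandits, arXiv:2402.07391, 2024.
\bibitem{deb} R.~Deb, A.~Banerjee, The cost of replicability in stochastic bandits, arXiv:2612.00944, 2026.
\bibitem{bollini} M.~Bollini, G.~Genalti, F.~E.~Stradi, M.~Castiglioni, A.~Marchesi, Replicable constrained bandits, arXiv:2602.14580, 2026.
\bibitem{ahn} K.~Ahn, P.~Jain, Z.~Ji, S.~Kale, P.~Netrapalli, G.~I.~Shamir, Reproducibility in optimization: Theoretical framework and limits, NeurIPS, 2022.
\bibitem{karbasi} A.~Karbasi, G.~Velegkas, L.~Yang, F.~Zhou, Replicability in reinforcement learning, NeurIPS, 2023.
\bibitem{hopkins} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, C.~Ye, Replicability in high dimensional statistics, FOCS, 2024.
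\bibitem{banihashem} K.~Banihashem, M.~Bateni, H.~Esfandiari, S.~Goudarzi, M.~Hajiaghayi, Replicable composition, arXiv:2604.10423, 2026.
\bibitem{holenstein} T.~Holenstein, Parallel repetition: Simplifications and the no-signaling case, STOC, 2007.
\bibitem{raz} R.~Raz, A counterexample to strong parallel repetition, FOCS, 2008.
\bibitem{kalai} A.~Kalai, S.~Vempala, Efficient algorithms for online decision problems, J.~Comput.\ Syst.\ Sci.\ 71, 2005.
\bibitem{odonnell} R.~O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
\bibitem{bun} M.~Bun, T.~Steinke, J.~Ullman, Make up your mind: The price of online queries in differential privacy, SODA, 2017.
\bibitem{ullman} J.~D.~Ullman, M.~Yannakakis, High-probability parallel transitive-closure algorithms, SIAM J.~Comput.\ 20, 1991. The use of random sources to shorten a graph search, as in step 1 of Algorithm 1, is due to this work.
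\end{thebibliography}

\end{document}
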